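# Idle Noise: ARM Gradient Ascent Converges at Every Stepsize and Escapes Plateaus That Trap the True Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

To train stochastic binary units, one usually seeks the unbiased gradient estimator with the lowest variance. We determine where gradient ascent with the augment-REINFORCE-merge (ARM) estimator ends up, and find that the part of its variance removed by later estimators can decide the outcome. Consider a generic objective, which may ignore some bits depending on the values of others. From every initialization and at every constant stepsize, ARM ascent converges almost surely to a plateau none of whose points has a better neighbor. The rate is $t^{-1+o(1)}$, and only $\Theta(\log t)$ of the first $t$ updates are nonzero. Consequently, after ties are broken, ARM finds a global maximum of any function of $d$ bits using $2d+1$ logits, with no annealing or added noise. It also trains a tabular discrete auto-encoder to be lossless. By contrast, on a four-bit problem that ARM solves with probability one, the true gradient fails, and REINFORCE and the Rao-Blackwellization of ARM fail with probability arbitrarily close to one.

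## 1 Introduction

Given a function $f$ on $\{0,1\}^V$, a basic task in learning with discrete variables is to choose logits $\phi\in\mathbb R^V$ that maximize
$$
\mathcal E(\phi)=\mathbb E_{z\sim q_\phi}[f(z)],\qquad q_\phi=\prod\nolimits_{v=1}^V\mathrm{Bernoulli}(\sigma(\phi_v)),
$$
where $\sigma$ is the sigmoid function. Yin & Zhou (2019, Theorem 1) draw $u$ uniformly from $[0,1]^V$, form the antithetic samples $\tilde z=\mathbf 1_{[u>\sigma(-\phi)]}$ and $z=\mathbf 1_{[u<\sigma(\phi)]}$, and show that
$$
\nabla_\phi\mathcal E(\phi)=\mathbb E\big[(f(\tilde z)-f(z))(u-1/2)\big].\tag{1}
$$
The vector inside this expectation is the ARM estimator.

ARM updates a logit even when the two samples agree on its bit. Such an update has mean zero, and we call it *idle noise*. DisARM (Dong et al., 2020) and U2G (Yin et al., 2020) remove it by Rao-Blackwellization, and later estimators continue the search for lower variance (Dimitriev & Zhou, 2021; Kunes et al., 2022). Variance, however, is only a proxy for the quality of the solution. Yin & Zhou (2019) already observed that ARM sometimes did better than estimators of lower variance, and suggested that those estimators might favor worse solutions. This raises the question of which solutions ARM selects.

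Existing theory does not answer it. Almost sure convergence at arbitrary constant stepsizes has been proved for softmax bandits (Mei et al., 2024) and tabular finite-horizon decision processes (Robertson et al., 2025), where there are no suboptimal local maxima. For product distributions, the almost sure results of Héliou et al. (2017) use decreasing stepsizes and explicit exploration. Noise is known to repel stochastic approximation from linearly unstable points (Pemantle, 1990), but leaving a set that attracts the gradient flow is usually arranged by injecting noise on a schedule (Gelfand & Mitter, 1991). Chung et al. (2021) show that a minimum-variance baseline can make natural policy gradient fail on bandits, where the exact update succeeds.

We identify the possible limits of ARM ascent at every constant stepsize. They are the plateaus of $f$ with no better neighbor, which game theorists call strict equilibrium sets (Balkenborg & Schlag, 2007). Idle noise makes the logits of ignored bits wander, and they hold a favorable sign pattern for long enough to undo any earlier commitment. The idea that neutral drift can upset an equilibrium comes from evolutionary game theory (Robson, 1990; Binmore & Samuelson, 1999). What we prove is that an unbiased gradient estimator supplies this drift by itself and still converges.

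The guarantees are asymptotic, and they concern a fixed $f$ with free logits. We give no useful bound on the escape time. We do not cover amortized logits or the entropy term of the evidence lower bound.

## 2 Limits of ARM gradient ascent

We state the main theorem, and then derive it from three propositions whose proofs are in Appendix B.

A *face* of the cube is a set $\{z:z_I=a\}$. Its coordinates in $I$ are *fixed*, and the others are *free*. We call $f$ **regular** if it is not constant and each of its level sets is a face. We call these faces its *plateaus*. A plateau $P$ is **terminal** if no point of $P$ can be improved by flipping one bit.

Every injective $f$ is regular, and its terminal plateaus are its local maxima. More generally, let a program read some of the bits adaptively and look up a payoff for what it has read. The resulting $f$ is regular for almost every payoff table. Some such condition is needed: if $f$ is the parity of two bits, then ARM never leaves $\phi=0$.

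To allow mini-batches, let $f_0,f_1,\ldots$ be *iid* random functions, independent of the uniform variables. We assume that $\mathbb E f_t=f$, that $|f_t|\le M$, and that each $f_t$ is constant on each plateau of $f$. The last condition is void if $f$ is injective or $f_t=f$. ARM ascent with stepsize $\rho$ is
$$
\phi_{t+1}=\phi_t+\rho\,\big(f_t(\tilde z_t)-f_t(z_t)\big)(u_t-1/2).\tag{2}
$$

**Theorem 1 (Convergence and selection).** *Let $f$ be regular. For every $\rho>0$ and every $\phi_0\in\mathbb R^V$, the following hold.*

1. *Almost surely, $q_{\phi_t}(P)\to1$ for some terminal plateau $P$.*
2. *Almost surely, $f(P)-\mathcal E(\phi_t)=t^{-1+o(1)}$, and $\Theta(\log t)$ of the first $t$ updates are nonzero. If $f$ is injective, only $\Theta(\log t)$ of these iterations have $\tilde z\ne z$ and so require evaluating $f_t$.*
3. *Each terminal plateau $P$ is the limit with probability tending to one as $q_{\phi_0}(P)\to1$.*

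For large $\rho$, the objective need not increase even in expectation, so the proof does not use it as a potential. Below, constants may depend on $f$, $M$, and $\rho$, but never on the current state.

### 2.1 Active and idle coordinates

Let $w=u-1/2$ and $\epsilon_v=\sigma(-|\phi_v|)$, so that $e^{-|\phi_v|}/2\le\epsilon_v\le e^{-|\phi_v|}$. We call $\mathbf 1_{[\phi>0]}$ the *mode*. Coordinate $v$ is *active* if $|w_v|>1/2-\epsilon_v$, and *idle* otherwise.

Coordinates are active independently, with probabilities $2\epsilon_v$. At an active coordinate the samples disagree, and the two orientations are equally likely. At an idle coordinate both samples equal the mode. Given the samples, the $w_v$ are independent. For idle $v$, $w_v$ is uniform on $[\epsilon_v-1/2,\,1/2-\epsilon_v]$. For active $v$, $|w_v|$ is uniform on $[1/2-\epsilon_v,\,1/2]$.

Let $\gamma$ be the smallest gap between distinct values of $f$, and put
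$$
b=\rho M,\qquad \tau=\rho\gamma/24.
$$
No logit moves by more than $b$ in one step.

Call a step *faithful* if the samples have different values of $f$ and $f_t$ prefers the better one by at least $\gamma/2$. Given samples of different values, this has probability at least $\gamma/(4M)$. Given the samples and a faithful $f_t$, the following hold independently over the coordinates.

- **(M1)** An active logit moves toward the value of its bit in the better sample. With probability at least $1/2$, it moves by at least $3\tau$.
- **(M2)** An idle logit with $|\phi_v|\ge\tau'>0$ moves in any prescribed direction by at least $\rho\gamma(\sigma(\tau')-1/2)/4$, with probability at least $1/4$.

### 2.2 Dynamics near a plateau

Fix a plateau $P=\{z:z_I=a\}$ with value $m$ and free coordinates $J$. Define
$$
x_i=(2a_i-1)\phi_i\quad(i\in I),\qquad D=\min\nolimits_{i\in I}x_i.
$$
We call $D$ the *depth* in $P$, and a minimizing $i$ the *shallowest* coordinate. Note that $q_\phi(P)\to1$ exactly when $D\to\infty$.

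For $y\in\{0,1\}^J$, let $f^i(y)$ be the value of $f$ at $(a,y)$ with bit $i\in I$ flipped. Then $|f^i(y)-m|\ge\gamma$. We call $(i,y)$ an *exit* if $f^i(y)>m$, so $P$ is terminal exactly when it has no exit. We measure how strongly the free logits favor $y$ by
$$
h_y=\min\nolimits_{j\in J}(2y_j-1)\phi_j,
$$
with $h_y=+\infty$ if $J$ is empty.

While $D>0$, call an iteration a *tick* if some fixed coordinate is active. Its probability $r$ satisfies
$$
e^{-D}\le r\le 2Ve^{-D}.\tag{3}
$$
At any other iteration both samples lie in $P$, and $\phi$ does not move. We may therefore observe the chain at ticks only. We write $\mathbb E_*$ for the expectation over one tick and $\Delta$ for the change over one tick. By (1), $\mathbb E_*\Delta\phi=\rho\nabla\mathcal E(\phi)/r$.

**Fixed coordinates.** For $i\in I$, this gives
$$
\mu_i:=\mathbb E_*\Delta x_i=\rho\,\frac{\sigma'(\phi_i)}{r}\,d_i,\qquad d_i=\mathbb E[f\mid z_i=a_i]-\mathbb E[f\mid z_i\ne a_i].\tag{4}
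$$
The ratio $\sigma'(\phi_i)/r$ is at most $e^{D-x_i}$, and it is at least $1/(4V)$ for the shallowest coordinate. Moreover, $d_i$ is within $4MVe^{-D}$ of $\mathbb E[m-f^i(z_J)]$. We also have $\mathbb P(z_J=y)\le e^{h_y}$ and $\mathbb P(z_J\ne y)\le Ve^{-h_y}$.

Hence there is a constant $K\ge b+\tau+\log(4V)$ such that, whenever $D\ge K$:

- **(D1)** If $h_y\le-K$ for every exit $(i,y)$ with a given $i$, then $d_i\ge\gamma/2$.
- **(D2)** If $h_y\ge K$, then each $d_i$ has the sign of $m-f^i(y)$, and $|d_i|\ge\gamma/2$.
- **(D3)** At a tick, the shallowest coordinate is the only active fixed coordinate with probability at least $1/(2V)$.

When (D1) or (D2) applies to the shallowest coordinate, it has $|\mu_i|\ge c_0:=\rho\gamma/(8V)$.

**Free coordinates.** A free bit affects $f$ only if $z_I\ne a$, which has probability at most $r$. Thus
$$
|\mathbb E_*\Delta\phi_j|\le 2b\,e^{-|\phi_j|}\qquad(j\in J).\tag{5}
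$$
Let $U_y=\sum_{j\in J}\min\{(2y_j-1)\phi_j,0\}^2$. The function $\min\{x,0\}^2$ has a 2-Lipschitz derivative, so (5) gives
$$
\mathbb E_*\Delta U_y\le C_0:=V(2b+b^2),\qquad h_y\ge-\sqrt{U_y}.\tag{6}
$$

These estimates suggest the mechanism. After $n$ ticks the depth is of order $n$, while the free logits are only of order $\sqrt n$. Yet an exit depends only on the signs of the free logits, and those signs persist for a number of ticks of order $n$. That is enough time to bring the depth back to zero.

### 2.3 Convergence via a zero-one law

For a constant $A\ge2$, call a state with $D>0$ *ripe* if some exit $(i,y)$ has
$$
x_i\le AD\qquad\text{and}\qquad h_y\ge-A\sqrt D.
$$

**Proposition 2 (Reaching a plateau).** *For every $L$ there is $\delta>0$ such that, from any state, ARM ascent reaches depth at least $L$ in some plateau with probability at least $\delta$.*

**Proposition 3 (Deepening).** *There are constants $A\ge2$, $\ell_0\ge K$, and $\lambda,\beta>0$ such that $W=\sum_{i\in I}e^{-\lambda x_i}$ satisfies*
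$$
\mathbb E_*[W+\Delta W]\le e^{-\beta}W\tag{7}
$$
*at every unripe state with $D\ge\ell_0$. Moreover, start at depth $D_0\ge\ell_1\ge\ell_0$, and put $p=Ve^{-\lambda(D_0-\ell_1)}$.*

- *If $P$ is terminal, then $D\to\infty$ with probability at least $1-p$.*
- *Otherwise, a ripe state of depth at least $\ell_1$ is reached with probability at least $7/8-p$.*

**Proposition 4 (Escape).** *With this $A$, there is $\ell_1\ge\ell_0$ with the following property. For every $L$ there is $\delta>0$ such that, from any ripe state of depth at least $\ell_1$, ARM ascent reaches depth at least $L$ in a better plateau with probability at least $\delta$.*

The essential point is that the escape probability does not decay with the depth.

*Proof of Theorem 1, parts 1 and 3.* Part 3 follows from Proposition 3. For part 1, choose $L$ with $Ve^{-\lambda(L-\ell_1)}\le1/8$. From any state, the chain reaches depth $L$ in some plateau with probability bounded below, by Proposition 2. If that plateau is not terminal, Propositions 3 and 4 take the chain to depth $L$ in a better one, again with probability bounded below. If it is terminal, the chain converges to it with probability at least $7/8$.

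Let $\mathcal C$ be the event of convergence to a terminal plateau. There are at most $2^V$ plateaus, so the strong Markov property gives $\delta>0$ with $\mathbb P_\phi(\mathcal C)\ge\delta$ for every starting state $\phi$. Hence
$$
\mathbb P(\mathcal C\mid\phi_0,\ldots,\phi_t)=\mathbb P_{\phi_t}(\mathcal C)\ge\delta.
$$
By Lévy's zero-one law, the left side converges almost surely to $\mathbf 1_{\mathcal C}$. Thus $\mathbb P(\mathcal C)=1$. ∎

Part 2 is proved in Appendix B.

## 3 Global optimization with stochastic binary networks

Theorem 1 turns bits that a network does not currently read into a means of search. In both examples below, ARM is applied to all bits jointly, as in (2), with $f_t=f$.

### 3.1 Gated network

Let $F$ be any function on $\{0,1\}^d$. Use a gate bit $s$ to select one of two blocks $z^0,z^1\in\{0,1\}^d$, so that the output $z^s$ follows a mixture of two product distributions. Take $\varepsilon>0$ smaller than every gap between distinct values of $F$, and break ties by setting
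$$
f(s,z^0,z^1)=F(z^s)+\varepsilon\Big(\sum\nolimits_{v=1}^d2^{-v}z^s_v+2^{-d-1}s\Big).
$$

**Corollary 5 (Global convergence).** *For every $F$, every stepsize, and every initialization, the distribution of $z^s$ under ARM ascent converges almost surely to a point mass at a global maximizer of $F$.*

*Proof.* The value of $f$ determines, and is determined by, the pair $(s,z^s)$. So $f$ is regular, and the unselected block is free. Let $z^*$ maximize $F(z)+\varepsilon\sum_v2^{-v}z_v$. It maximizes $F$, and it beats every other point by at least $\varepsilon2^{-d}$.

On any plateau except $(s,z^s)=(1,z^*)$, set the free block to $z^*$ and flip $s$. This increases $f$. Hence $(1,z^*)$ is the only terminal plateau, and Theorem 1 applies. ∎

### 3.2 Discrete auto-encoder

Let $\mathcal X\subseteq\{0,1\}^d$ be a nonempty set of inputs, and let the code length $k$ satisfy $2^k\ge|\mathcal X|$. The encoder has one stochastic bit for each input and each proper prefix of a code. It writes the code $c(x)$ from left to right, each time reading the bit assigned to $x$ and the prefix written so far. The decoder writes a reconstruction $\hat x(x)$ from $c(x)$ in the same way. Let
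$$
f=\sum\nolimits_{x\in\mathcal X}\Big(\mathbf 1_{[\hat x(x)=x]}+\xi\big(x,c(x),\hat x(x)\big)\Big),
$$
where $\xi$ is a tie-breaking table with entries in $(-1/2,1/2)$.

This is a signaling game. In such games, urn-based reinforcement can end with several inputs sharing a code (Hu et al., 2011).

**Corollary 6 (No code collapse).** *For almost every $\xi$, every stepsize, and every initialization, the probability of reconstructing all inputs correctly converges to one almost surely under ARM ascent.*

*Proof.* For almost every $\xi$, distinct lists $(c(x),\hat x(x))_{x\in\mathcal X}$ give distinct values of $f$. Each list fixes exactly the bits that are read, so $f$ is regular.

Suppose some $x$ is reconstructed wrongly. If a code $c$ is unused, set its decoder bits, which are free, to produce $x$. Set the free encoder bits of $x$ to follow $c$ after the first position where $c$ and $c(x)$ differ. Flipping the encoder bit at that position now repairs $x$.

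If every code is used, then the encoder is injective. The same construction, applied to the decoder bits of $c(x)$, repairs $x$ with one flip.

In both cases only the term of $x$ changes, and it increases. So every terminal plateau is lossless. ∎

## 4 Comparison with other estimators on a toy problem

To show that unbiasedness does not explain Theorem 1, consider four bits and
$$
f(s,y)=s\,(66\,y_1y_2y_3-1-20y_1-21y_2-23y_3).\tag{8}
$$
The value is $0$ on the face $s=0$ and $1$ at $(1,1,1,1)$. The other seven values are negative and distinct. Thus $f$ is regular, and its global maximizer is its only terminal plateau.

We compare ARM with unbiased estimators $g$ that satisfy
$$
|g_v|\le C,\qquad \mathbb E g_v^2\le C\sigma'(\phi_v)\big(\mathbb E[f^2\mid z_v=0]+\mathbb E[f^2\mid z_v=1]\big).\tag{9}
$$
Conditioning on bit $v$ of the samples verifies (9) for each estimator below. Here $z'$ is an independent copy of $z$.

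| Estimator | $g_v$ |
|---|---|
| True gradient | $\nabla_{\phi_v}\mathcal E(\phi)$ |
| REINFORCE (Williams, 1992) | $f(z)(z_v-\sigma(\phi_v))$ |
| Local expectation (Titsias & Lázaro-Gredilla, 2015) | $\sigma'(\phi_v)\,(f(z_{\setminus v},1)-f(z_{\setminus v},0))$ |
| Leave-one-out (Kool et al., 2019) | $\frac12(f(z)-f(z'))(z_v-z'_v)$ |
| DisARM/U2G | $\frac12(f(\tilde z)-f(z))(\tilde z_v-z_v)(1-\epsilon_v)$ |

The last row is the conditional expectation of ARM given the two samples. Its variance is therefore no larger than that of ARM at any $\phi$.

**Proposition 7 (Variance reduction can lose the optimum).** *Run gradient ascent on (8) with every initial logit equal to $-R$, where $R\ge0$.*

1. *With ARM and any constant stepsize, $\mathcal E(\phi_t)\to1$ almost surely.*
2. *With an unbiased estimator satisfying (9) and constant stepsize $\rho$, we have $\mathcal E(\phi_t)<0$ for all $t$ with probability at least $1-4e^{-c(R+0.1)/\rho}$. Here $c>0$ depends only on $C$.*
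3. *With any unbiased estimator satisfying $|g_v|\le C$, including ARM, and deterministic stepsizes $\rho_t$, the same failure has probability at least $1-4\exp\!\big(-(R+0.1)^2/(2C^2\sum_t\rho_t^2)\big)$.*

Already from $\phi_0=0$, the failure probability in part 2 tends to one as $\rho\to0$, while ARM succeeds for every $\rho>0$. Part 3 shows that Theorem 1 is false for the usual square-summable stepsizes.

## 5 Conclusion

We have determined the limits of ARM gradient ascent for regular objectives at all constant stepsizes. ARM converges almost surely, and it rejects every plateau from which some setting of the ignored bits allows an improvement. The true gradient and the Rao-Blackwellized estimator do not have this property, so ordering unbiased estimators by variance does not order the solutions they find. Natural next questions are how long escapes take, and whether a similar effect survives when the logits are produced by shared weights.

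## References

D. Balkenborg and K. H. Schlag. On the evolutionary selection of sets of Nash equilibria. *Journal of Economic Theory*, 133, 2007.

K. Binmore and L. Samuelson. Evolutionary drift and equilibrium selection. *Review of Economic Studies*, 66, 1999.

W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. In *ICML*, 2021.

A. Dimitriev and M. Zhou. ARMS: Antithetic-REINFORCE-multi-sample gradient for binary variables. In *ICML*, 2021.

Z. Dong, A. Mnih, and G. Tucker. DisARM: An antithetic gradient estimator for binary latent variables. In *NeurIPS*, 2020.

S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, 29, 1991.

A. Héliou, J. Cohen, and P. Mertikopoulos. Learning with bandit feedback in potential games. In *NIPS*, 2017.

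Y. Hu, B. Skyrms, and P. Tarrès. Reinforcement learning in signaling game. arXiv:1103.5818, 2011.

W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! In *ICLR Workshops*, 2019.

R. Z. Kunes, M. Yin, M. Land, D. Haviv, D. Pe'er, and S. Tavaré. Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124, 2022.

J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *NeurIPS*, 2024. arXiv:2502.07141.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

S. Robertson et al. REINFORCE converges to optimal policies with any learning rate. In *NeurIPS*, 2025.

A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology*, 144, 1990.

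M. K. Titsias and M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. In *NIPS*, 2015.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

M. Yin, N. Ho, B. Yan, X. Qian, and M. Zhou. Probabilistic best subset selection via gradient-based optimization. arXiv:2006.06448, 2020.

M. Yin and M. Zhou. ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. In *ICLR*, 2019.

# Appendix

## A Two auxiliary lemmas

**Lemma 8 (Pushing one bit).** *For $\tau',L>0$ there is $\delta>0$ with the following property. Let $z$ be the mode, and let $z^{(i)}$ be $z$ with bit $i$ flipped. Suppose that $f(z^{(i)})\ne f(z)$, that $|\phi_i|\le L$, and that $|\phi_v|\ge\tau'$ for all $v\ne i$. Then, with probability at least $\delta$, the chain reaches a state with all $|\phi_v|\ge L$ whose mode is the better of $z$ and $z^{(i)}$.*

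*Proof.* Consider consecutive faithful steps in which only $i$ is active, $\phi_i$ moves by at least $3\tau$, and every other logit moves away from zero as in (M2). In each of them the samples are $z$ and $z^{(i)}$, so $\phi_i$ always moves in the same direction. A number $n_0=n_0(\tau',L)$ of such steps gives the required state. Throughout, $|\phi_i|\le L+n_0b$ and the other logits have modulus at least $\tau'$. So each step has probability bounded below. ∎

**Lemma 9 (A diffusive advance).** *Fix positive $b_1,c_1,C_1,B,\eta$. There is $\delta>0$ such that the following holds for all large $\ell$. Let $S_n$ be adapted, with $S_0=0$ and $|\Delta S|\le b_1$. Stop at time $\lfloor\eta\ell\rfloor$ or on leaving $[-\sqrt\ell/2,\,B\sqrt\ell)$, whichever comes first. Suppose that, before stopping, the conditional moments satisfy*
$$
\mathbb E\Delta S\ge-C_1/\sqrt\ell,\qquad \mathbb E(\Delta S)^2\ge c_1.
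$$
*Then the process stops with $S\ge B\sqrt\ell$ with probability at least $\delta$.*

*Proof.* We use $e^x\ge1+x+x^2/4$ for $|x|\le1$. For fixed $\theta\ge8C_1/c_1$ and large $\ell$,
$$
\mathbb E e^{\theta\Delta S/\sqrt\ell}\ge1+\theta^2c_1/(8\ell)\ge e^{\theta^2c_1/(16\ell)}.
$$
So $\exp(\theta S_n/\sqrt\ell-\theta^2c_1n/(16\ell))$ is a submartingale until stopping. Separating the three ways to stop, optional stopping gives
$$
1\le e^{-\theta/2}+e^{\theta B-\theta^2c_1\eta/32}+e^{\theta(B+1)}\,\mathbb P(\text{stop with }S\ge B\sqrt\ell).
$$
Choose $\theta$ so large that each of the first two terms is at most $1/4$. ∎

## B Proofs

### Proof of Proposition 2

Let $P$ be the plateau of the mode, and suppose the depth in $P$ is less than $L$. Then some fixed coordinate $i$ has $|\phi_i|<L$.

Consider a step whose active set is $\{i\}\cup\{v:|\phi_v|<\tau\}$ and in which one sample is the mode. This has probability bounded below. The other sample is outside $P$, so the two values differ, and we may also require the step to be faithful.

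By (M1) and (M2), with probability bounded below, all $v\ne i$ then end with $|\phi_v|\ge\tau$. Independently, the new $\phi_i$ is uniform on an interval of length at least $\rho\gamma\sigma(-L)/2$. With probability at least $1/2$, its modulus is at least
$$
\tau'=\min\{\tau,\ \rho\gamma\sigma(-L)/8\}.
$$

Now all logits have modulus at least $\tau'$. Either the depth in the plateau of the new mode is at least $L$, or Lemma 8 applies to a fixed coordinate of that plateau. ∎

### Proof of Proposition 3

Take $\ell_0\ge K^2$, and consider an unripe state with $D\ge\ell_0$, for any $A\ge2$. If $x_i\le2D$, then every exit $(i,y)$ has $h_y<-A\sqrt D\le-K$. By (D1), $\mu_i\ge0$ for these $i$, and $\mu_i\ge c_0$ for the shallowest one. If $x_i>2D$, then $|\mu_i|\le2be^{-D}$ by (4).

For $\lambda b\le1$ we have $e^{-\lambda\Delta x_i}\le1-\lambda\Delta x_i+\lambda^2b^2$. The shallowest coordinate contributes at least $W/V$ to $W$, so
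$$
\frac{\mathbb E_*[W+\Delta W]}{W}\le1-\frac{\lambda c_0}{V}+2\lambda be^{-D}+\lambda^2b^2.
$$
Taking $\lambda$ small and $\ell_0$ large gives (7) with $\beta=\lambda c_0/(2V)$. These choices do not depend on $A$. Now fix
$$
A>\max\Big\{2,\ \lambda b/\beta,\ \sqrt{8C_0\lambda/\beta}\Big\}.
$$

Index the states by ticks $n$, and let $T$ be the first time that the state is ripe or $D<\ell_1$. Stopped at $T$, the process $e^{\beta n}W_n$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(T<\infty,\ D_T<\ell_1)\le p$. On $\{T=\infty\}$ the supermartingale is almost surely bounded, so
$$
D_n\ge\beta n/\lambda-O(1).\tag{10}
$$
A terminal plateau has no ripe states, which proves the first claim.

Otherwise, fix an exit $(i,y)$. By (6) and Fatou's lemma, $\liminf_n U_y(n\wedge T)/n$ has expectation at most $C_0$. It is therefore at most $8C_0$ with probability at least $7/8$. Suppose this holds and $T=\infty$. Then (10), the bound $x_i(n)\le x_i(0)+bn$, and the choice of $A$ show that some state is ripe, a contradiction. Hence $\mathbb P(T=\infty)\le1/8$, which proves the second claim. ∎

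### Proof of Proposition 4

Start from a ripe state of depth $\ell$, assumed larger than a suitable constant. We first steer the free logits to an exit, and then follow the fixed logits down.

**Step 1: steering.** *For every $B\ge2$ and all large $\ell$, with probability bounded below independently of $\ell$, the chain reaches a state in which some exit $(i,y)$ satisfies*
$$
D\ge\ell/2,\qquad x_i\le(A+1)\ell,\qquad h_y\ge B\sqrt\ell.\tag{11}
$$

This is immediate if $J$ is empty, so assume it is not. Let $I_0$ be the set of fixed coordinates that initially have $x_i\le A\ell$. Call $y$ *good* if $(i,y)$ is an exit for some $i\in I_0$. By ripeness, some good $y^*$ initially has $h_{y^*}\ge-A\sqrt\ell$.

We use at most $V+1$ stages, each lasting at most $\eta\ell$ ticks, where $\eta=1/(2b(V+1))$. In total, no logit moves by more than $\ell/2$. Thus $D\ge\ell/2$ throughout, every $i\in I_0$ keeps $x_i\le(A+1)\ell$, and the shallowest coordinate always belongs to $I_0$. It remains to achieve $h_y\ge B\sqrt\ell$ for a good $y$.

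Each stage has progress variables $\chi_j$, $j\in J$.

- In stage 0, let $\chi_j=|\phi_j|$ for all $j$.
- Each later stage starts with $h_y\ge B\sqrt\ell$ for some $y$. If $y$ is good, we are done. Otherwise choose $j^*$ with $y_{j^*}\ne y^*_{j^*}$. Let $\chi_{j^*}=(2y^*_{j^*}-1)\phi_{j^*}$, and let $\chi_j=|\phi_j|$ for $j\ne j^*$.

*Claim.* For every $B'$ and all large $\ell$, with probability at least $\delta(B')>0$, there is a time within the stage at which every $\chi_j$ has risen by at least $B'\sqrt\ell$, and up to which none has fallen more than $\sqrt\ell$ below its starting value.

To prove the claim, consider a time up to which no such fall has occurred. By (5) and the convexity of the absolute value,
$$
\mathbb E_*\Delta\chi_j\ge-2be^{-|\chi_j|}.\tag{12}
$$
There is also a constant $c_2>0$ such that
$$
\mathbb P_*(\Delta\chi_j\ge c_2\text{ for all }j\in J)\ge c_2.\tag{13}
$$

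For (13), require the shallowest coordinate $i_0$ to be the only active fixed coordinate, as in (D3). Require the free coordinates with $|\phi_j|<\tau$ to be active and the others to be idle. Exactly one sample lies in $P$, so we may also require a faithful step. Then (M2) handles the idle coordinates. For an active coordinate with $\chi_j=|\phi_j|$, a move of at least $3\tau$ increases $\chi_j$ by at least $\tau$, so (M1) handles it.

The remaining case is an active $j^*$ in a later stage. All other free logits still have their starting signs and have modulus at least $\sqrt\ell$, so they are idle. Orient $j^*$ so that the sample outside $P$ has free part $y$. Since $y$ is not good and $i_0\in I_0$, that sample is the worse one. By (M1), $\phi_{j^*}$ moves toward $y^*_{j^*}$. This proves (13).

We remove the drift in (12) by a change of scale, as one does for a diffusion. Let $H$ satisfy
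$$
H'(x)=\exp\Big(\kappa\int_{-\infty}^xe^{-|s|}\,ds\Big)\in[1,e^{2\kappa}].
$$
Since $H$ is convex, the remainder $H(x+s)-H(x)-H'(x)s$ is always nonnegative. For $s\ge c_2$ it is at least
$$
\tfrac{c_2}{2}\big(H'(x+c_2/2)-H'(x)\big)\ge\tfrac{\kappa c_2^2}{4}\,e^{-|x|-c_2/2}H'(x).
$$
By (12) and (13), a large constant $\kappa$ therefore gives $\mathbb E_*\Delta H(\chi_j)\ge0$.

Let $Y_j$ be the change in $H(\chi_j)$ since the start of the stage, and take the soft minimum
$$
S=-\alpha\log\Big(\frac1{|J|}\sum\nolimits_{j\in J}e^{-Y_j/\alpha}\Big),\qquad \alpha=\frac{\sqrt\ell}{2\log(2V)}.
$$
It starts at zero and satisfies $\min_jY_j\le S\le\min_jY_j+\sqrt\ell/2$. In particular, while $S\ge-\sqrt\ell/2$, no $\chi_j$ has fallen by more than $\sqrt\ell$, so (12) and (13) apply.

The gradient of $S$ in $Y$ is a probability vector $\pi$, and its Hessian is $-(\operatorname{diag}\pi-\pi\pi^{T})/\alpha$. Hence
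$$
|\Delta S|\le be^{2\kappa},\qquad \mathbb E_*\Delta S\ge-\frac{b^2e^{4\kappa}}{2\alpha},\qquad \mathbb E_*(\Delta S)^2\ge c_2^3,
$$
where the last bound uses (13). Lemma 9, with upper level $(e^{2\kappa}B'+1)\sqrt\ell$, proves the claim. We end the stage at the stopping time of that lemma.

We now chain the stages. Suppose stage $k$ starts with $h_{y^*}\ge-A_k\sqrt\ell$, where $A_0=A$, and apply the claim with $B'=A_k+B$. By (6), the expectation of $U_{y^*}$ at the end of the stage is at most $(VA_k^2+C_0\eta)\ell$. By Markov's inequality, there is a constant $A_{k+1}$ such that the stage succeeds and ends with $h_{y^*}\ge-A_{k+1}\sqrt\ell$ with probability at least $\delta(B')/2$.

After a successful stage 0, all free logits have modulus at least $B\sqrt\ell$. Each successful later stage restores this property and brings their sign pattern one bit closer to $y^*$. A good pattern is thus reached after at most $V$ later stages, which proves Step 1.

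**Step 2: descent.** *There is a constant $B$ with the following property. From a state satisfying (11), with probability at least $1/2$, the chain reaches a state with mode $(a,y)$, with all $|\phi_v|\ge\tau$, and with $x_{i'}<K$ for some exit $(i',y)$.*

Let $T$ be the first tick at which $D<K$ or $h_y<\sqrt\ell$, and let $N=\lceil V(A+3)\ell/c_0\rceil$. Up to time $T$, write each coordinate as a martingale started at zero plus a *predictable part*, which is its initial value plus its accumulated drift.

By Kolmogorov's maximal inequality, with probability at least $1/2$, all these martingales stay within $b\sqrt{2VN}\le B_1\sqrt\ell$ of zero up to time $N\wedge T$. The constant $B_1$ does not depend on $B$. Take $B=B_1+2$, and work on this event up to time $N\wedge T$.

By (5), a free logit accumulates drift at most $2bNe^{-\sqrt\ell}$, so $h_y\ge\sqrt\ell$ throughout. By (D2), the predictable part of $x_{i'}$ decreases if $(i',y)$ is an exit and increases otherwise. So the fixed coordinates that do not form an exit with $y$ stay above $\ell/2-B_1\sqrt\ell>K$. The coordinate $i$ in (11) stays below $(A+1)\ell+B_1\sqrt\ell$.

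Whenever a coordinate is the shallowest before $N\wedge T$, its predictable part therefore lies in
$$
\big[-B_1\sqrt\ell,\ (A+1)\ell+2B_1\sqrt\ell\big].
$$
At that tick the predictable part moves by at least $c_0$, always in the same direction. For large $\ell$, this can happen fewer than $(A+3)\ell/c_0$ times per coordinate. Hence $T<N$.

At time $T$, some coordinate that forms an exit with $y$ has fallen below $K$. All fixed coordinates are still at least $K-b\ge\tau$. This proves Step 2.

**Step 3: crossing.** Apply Step 1 with the constant $B$ of Step 2, and then apply Step 2. Lemma 8, with $\tau'=\tau$ and with $\max\{L,K\}$ in place of $L$, now flips bit $i'$. It gives depth at least $L$ in a plateau of value $f^{i'}(y)>m$. Let $\ell_1$ be large enough for Steps 1 and 2 to hold on all plateaus. It does not depend on $L$. ∎

### Proof of Theorem 1, part 2

By part 1, the depth in a terminal plateau $P$ eventually stays above $\ell_0$. Taking a countable union over starting times and plateaus, we may start at depth at least $\ell_0$ and work on the event that the depth never falls below $\ell_0$. Let $D_n$ be the depth after $n$ ticks. By (10) and the bound on the increments, $D_n=\Theta(n)$.

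By (7) and the maximal inequality, the probability that the depth later falls below $D_k-(2/\lambda)\log k$ on this event is at most $V/k^2$. The Borel–Cantelli lemma gives
$$
\max\nolimits_{k\le n}D_k\le D_n+O(\log n).
$$

Let $\omega_n$ be the number of iterations from tick $n$ to tick $n+1$. Given the past, it is geometric with a parameter $r_n$ that obeys (3). Each of the events $r_n\omega_n>n^2$ and $r_n\omega_n<n^{-2}$ has probability at most $n^{-2}$. Hence $\log\omega_n=D_n+O(\log n)$ almost surely.

If exactly $n$ ticks have occurred by iteration $t$, then $\omega_{n-1}\le t\le\sum_{k\le n}\omega_k$. It follows that $\log t=D_n+O(\log n)$, so
$$
n=\Theta(\log t),\qquad D_n=\log t+O(\log\log t).
$$
The number of nonzero updates lies between $(D_n-D_0)/b$ and $n$. For injective $f$, the ticks are exactly the iterations with $\tilde z\ne z$.

Finally, under $q_\phi$, exactly one fixed bit differs from $a$ with probability $\Theta(e^{-D})$. Since $P$ is terminal, this loses between $\gamma$ and $2M$. Two or more fixed bits differ with probability $O(e^{-2D})$. Thus
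$$
f(P)-\mathcal E(\phi_t)=\Theta(e^{-D_n})=t^{-1+o(1)}.\qquad∎
$$

### Proof of Proposition 7

Part 1 follows from Theorem 1. For the other parts, stop the process when some logit first exceeds $0.1$. Write $p_v=\sigma(\phi_v)$. Since $66\,\sigma(0.1)^2<19$, before stopping we have
$$
\mathcal E(\phi)\le-p_s,\qquad \nabla_{\phi_s}\mathcal E\le-\sigma'(\phi_s),\qquad \nabla_{\phi_{y_j}}\mathcal E\le-p_s\,\sigma'(\phi_{y_j}).
$$
It therefore suffices to bound the probability of ever stopping.

We have $|f|\le45$, and $f=0$ when $s=0$. So (9) gives $\mathbb E g_v^2\le C'|\nabla_{\phi_v}\mathcal E|$ for all four coordinates, with $C'=2\cdot45^2C$. With $c=1/C'$,
$$
\mathbb E e^{cg_v}\le1+c\,\mathbb E g_v+c^2\,\mathbb E g_v^2\le1.
$$
Hence $\sum_ve^{c\phi_v/\rho}$ is a nonnegative supermartingale until stopping. It starts at $4e^{-cR/\rho}$ and exceeds $e^{0.1c/\rho}$ if the process stops. The maximal inequality proves part 2.

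In part 3, each stopped logit is a supermartingale whose increment at time $t$ is at most $C\rho_t$ in modulus. The maximal Azuma–Hoeffding inequality and a union bound over the four logits give the claim. ∎
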